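# SINGLE-RUN ERROR BOUNDS FOR MARKOV CHAIN APPROXIMATIONS TO BAYESIAN ACTIONS UNDER LOG-CONCAVE POSTERIORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain may appear stable while missing most of the posterior distribution, so the usual accuracy measures for a Monte Carlo Bayesian action have no finite-sample guarantee. We obtain such a guarantee from a single run when the posterior is log-concave. The starting point is arbitrary, and no knowledge of the convergence rate, the spread of the posterior or even its propriety is needed. We require a local overlap condition on the transition kernel and a gradient bound, both only at the visited states. For the Gaussian random walk Metropolis algorithm these can be checked from the rejections and gradients along the run. The error bound depends on the largest eigenvalue of the sample covariance matrix and on the diameter of the run. For a sufficiently long stationary reversible run with overlap everywhere, it matches, up to an iterated logarithm, the order of the spectral gap bound that uses the true posterior covariance. We also show that a delay polynomial in the dimension is unavoidable for rules that see only the states. The constants are absolute but have not been optimized.

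*Key words:* Bayesian action; Accuracy measures; Convergence diagnostics; Markov chain Monte Carlo; Log-concavity; Stopping rules.

## 1. INTRODUCTION

Suppose that data $x$ have likelihood $f(x\mid\theta)$, where $\theta\in\Theta\subset\mathbf R^d$ has a possibly improper prior density $\pi$. Put

$$\nu(d\theta)=f(x\mid\theta)\pi(\theta)\,d\theta .$$

If $\nu(\Theta)<\infty$, the posterior is $\Pi=\nu/\nu(\Theta)$. For a loss $L$ and an action space $\mathcal A$, a Bayesian action $a^*$ is a minimizer of

$$r(a)=\int_\Theta L(\theta,a)\,d\Pi . \tag{1.1}$$

Shao (1989) approximated $a^*$ by minimizing an importance sampling estimate of (1.1). He proposed two accuracy measures computed from the simulation, and suggested increasing the sample size until they become small. His theorems are asymptotic, and leave open whether the answer is accurate when the computation stops. We study this question for the form in which the method is now generally used.

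**Step 1.** Choose a transition kernel $P$ that leaves $\nu$ invariant. From any $\theta_0\in\Theta$, generate a Markov chain $\theta_1,\dots,\theta_m$. We take $m$ to be a multiple of 4.

**Step 2.** For a function $\varphi$, let $\Pi_m\varphi=(2/m)\sum_{t>m/2}\varphi(\theta_t)$. Estimate $r(a)$ by $r_m(a)=\Pi_mL(\cdot,a)$.

**Step 3.** Take a minimizer $a_m$ of $r_m$.

The standard accuracy measures for this method compare independent runs or parts of one run (Gelman and Rubin, 1992; Geyer, 1992). Stopping rules based on them are valid as the tolerance tends to zero with the chain held fixed (Jones et al., 2006). At a given $m$ they can be entirely wrong, and the output may look satisfactory even when the posterior is improper (Hobert and Casella, 1996). General obstructions to diagnosing convergence are given by Bhatnagar, Bogdanov and Mossel (2011) and Brown (2026).

For finite reversible chains, Hsu et al. (2019) bound the mixing time from one path, but the path must be long enough to visit every state. Stein discrepancies (Gorham and Mackey, 2015) yield error bounds once a global constant of the target, such as a lower bound on its curvature, is known. The coupling bound of Biswas, Jacob and Vanetti (2019) is an expectation that must itself be simulated. Hu (2026) gives spectral gap certificates for independence samplers built from a transport map.

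The closest theory concerns log-concave distributions (Lovász and Simonovits, 1993; Lovász and Vempala, 2007; Lee and Vempala, 2018; Andrieu et al., 2024). It combines a local property, the overlap of transitions from nearby points, with global information about the spread of the target and the quality of the start. The local property is often easy to check. The spread of the posterior, however, is one of the things the simulation is meant to find. Substituting the sample covariance for it appears circular, since a chain that has not converged may underestimate the covariance.

We show that this substitution is legitimate for every log-concave posterior, provided that one term involving the diameter of the run is added. To our knowledge, no such single-run bound was previously available. The main tool is a Poincaré inequality in which the covariance of the unknown target is replaced by that of an arbitrary approximation to it.

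Section 2 gives the accuracy measure and its consequences for the Bayesian action. Section 3 studies the size of the bound and contains an example. The longer proofs are in the Appendix.

## 2. MEASURES OF ACCURACY

### 2.1. A Bound from One Run

We write $\|\cdot\|$ for the Euclidean norm and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. Any linear change of coordinates may be made in advance. The following are the only global assumptions.

**Condition A.**

A1. $\Theta$ is open and convex, and $f(x\mid\theta)\pi(\theta)=e^{-V(\theta)}$ with $V$ finite and convex on $\Theta$.

A2. $\nu P=\nu$.

Condition A1 covers logistic, probit and Poisson regression with log-concave priors, with or without convex constraints. We do not assume that $V$ is smooth, that $\nu$ is finite or that $P$ is reversible.

The local assumptions concern a Borel set $G\subset\Theta$ and constants $0<\alpha\le 1/2$, $s>0$ and $b\ge1$. These are fixed before the run, possibly after a pilot run.

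**Condition B.**

B1. If $\theta\in G$, $\theta'\in\Theta$ and $\|\theta-\theta'\|\le s$, then $\|P(\theta,\cdot)-P(\theta',\cdot)\|_{TV}\le1-\alpha$.

B2. At each $\theta\in G$, $V$ has a subgradient of norm at most $b/s$.

Nothing is assumed about the shape of $G$ or its posterior probability. The constant $b$ will enter only through its logarithm.

Let $\psi_d\ge1$ be a number with the following property. If $\rho$ is a log-concave distribution on $\mathbf R^d$ with covariance at most $\sigma^2I$, and $A_1,A_2,A_3$ is a Borel partition in which $A_1$ and $A_2$ are at distance at least $s$, then

$$\rho(A_3)\ge \frac{s}{\psi_d\,\sigma}\min\{\rho(A_1),\rho(A_2)\}. \tag{2.1}$$

This is the isoperimetric inequality studied by Kannan, Lovász and Simonovits (1995). By Klartag (2023), $\psi_d$ can be taken to be an absolute constant times $\{\log(d+1)\}^{1/2}$. Recent preprints, listed in Li and Zadik (2026, Section 10), give a bounded $\psi_d$. We do not rely on them.

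Let $S_m$ be the sample covariance matrix of $\theta_1,\dots,\theta_m$, with divisor $m$, and let $\lambda_m$ be its largest eigenvalue. Let $D_m=\max_{1\le t,t'\le m}\|\theta_t-\theta_{t'}\|$. For $0<\delta\le1/2$, put

$$\ell=\log(bdm),\qquad z=\log(\ell/\delta).$$

Our accuracy measure is

$$\varepsilon_m=C\psi_d\left[\frac{1+\lambda_m/s^2}{\alpha m}\left\{z+\frac{(1+D_m/s)^2}{\alpha m}\right\}\right]^{1/2}, \tag{2.2}$$

where $C$ is the constant in Theorem 1. We call the run *certified* on the event

$$\mathcal C=\{\theta_1,\dots,\theta_m\in G\ \text{ and }\ \ell\,\varepsilon_m\le1\}. \tag{2.3}$$

Let $\lambda^*$ be the largest eigenvalue of the posterior covariance matrix, with $\lambda^*=\infty$ if the posterior is improper.

**Theorem 1.** There is an absolute constant $C$ for which the following statements hold under Conditions A and B, for every starting point.

(i) We have

$$\Pr\{\mathcal C,\ \lambda^*>C(s^2+\lambda_m)\}\le\delta. \tag{2.4}$$

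In particular, a run on an improper posterior is certified with probability at most $\delta$.

(ii) If the posterior is proper, then for each Borel function $\varphi:\Theta\to[0,1]$,

$$\Pr\{\mathcal C,\ |\Pi_m\varphi-\Pi\varphi|>\varepsilon_m\}\le\delta. \tag{2.5}$$

(iii) If the posterior is proper, then for each unit vector $v$,

$$\Pr\{\mathcal C,\ |v^\top(\Pi_m\theta-\Pi\theta)|>\varepsilon_m(s^2+v^\top S_mv)^{1/2}\}\le\delta. \tag{2.6}$$

The proof is in the Appendix. The leading term of (2.2) involves $\lambda_m$, not $D_m^2$. For an isotropic posterior, $D_m^2$ is typically at least of order $d\lambda^*$. A bound obtained by simply restricting the posterior to a ball containing the run would lose this factor of $d$.

### 2.2. The Bayesian Action

**Corollary.** Assume Conditions A and B and a proper posterior.

(a) Let $0\le L\le1$. Suppose that there are $M$ actions such that every $L(\cdot,a)$ is uniformly within $\eta$ of the loss of one of them. Compute (2.2) and (2.3) with $\delta/M$ in place of $\delta$. Then, outside an event of probability $\delta$, a certified run satisfies

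$$|r_m(a_m)-r(a_m)|\le\varepsilon_m+2\eta,\qquad r(a_m)-r(a^*)\le2\varepsilon_m+4\eta .$$

(b) Let $L(\theta,a)=\|\theta-a\|^2$ and $\mathcal A=\mathbf R^d$, and use $\delta/d$ in place of $\delta$. Then, outside an event of probability $\delta$, a certified run satisfies

$$r(a_m)-r(a^*)=\|a_m-a^*\|^2\le\varepsilon_m^2\,(ds^2+\operatorname{tr}S_m).$$

**Proof.** In (a), applying (2.5) to the $M$ losses gives $\sup_a|r_m(a)-r(a)|\le\varepsilon_m+2\eta$. In (b), apply (2.6) to the coordinate vectors. □

This gives a valid form of Shao's iterative choice of the sample size. Examine the run at prescribed lengths $m_1<m_2<\cdots$, using $\delta/\{j(j+1)\}$ in place of $\delta$ at the $j$th examination. Stop when the run is certified and the bound is below the tolerance. By the union bound, the probability of stopping with a false bound is at most $\delta$.

### 2.3. The Random Walk Metropolis Algorithm

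For this algorithm, no analysis of the kernel is needed. From $\theta$, it proposes $\xi\sim N(\theta,h^2I)$ and accepts with probability $\min\{1,e^{V(\theta)-V(\xi)}\}$, where $V=\infty$ outside $\Theta$. Fix an integer $K\ge1$ and $0<\delta_0\le1/2$, and take

$$\alpha=\frac{\delta_0}{25K},\qquad 0<s\le\frac{h}{\{2\log(2K/\delta_0)\}^{1/2}},\qquad b=1. \tag{2.7}$$

**Theorem 2.** Assume only A1. In (2.3), replace the requirement $\theta_1,\dots,\theta_m\in G$ by the following two checks.

(a) The first $m+K$ proposals contain no $K$ consecutive rejections.

(b) $V$ has a subgradient of norm at most $1/s$ at each of $\theta_1,\dots,\theta_m$.

Then, with the constants (2.7), Theorem 1 and the Corollary hold with the error probability increased by $\delta_0$.

**Proof.** Let $G$ consist of the points at which the overall acceptance probability is at least $\alpha_0=\delta_0/K$ and $V$ has a subgradient of norm at most $1/s$. Consider the first time in $\{1,\dots,m\}$, if any, at which the acceptance probability is below $\alpha_0$. The chance of an acceptance among the next $K$ proposals is at most $K\alpha_0$. Hence the probability that both checks pass while some state lies outside $G$ is at most $\delta_0$.

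It remains to verify B1. Let $\theta\in G$ and $\|\theta'-\theta\|=\kappa h\le s$. By convexity, $V(\theta')\ge V(\theta)-1$. Thus any proposed point is accepted from $\theta'$ with at least $e^{-1}$ times its acceptance probability from $\theta$.

Under the proposal from $\theta$, the log ratio of the proposal density from $\theta'$ to that from $\theta$ is $\kappa Z-\kappa^2/2$, where $Z\sim N(0,1)$. By (2.7), this is at least $-3/2$ outside an event of probability at most $\alpha_0/2$. The two transition laws therefore have a common part of mass at least $e^{-5/2}\alpha_0/2\ge\alpha$. □

For illustration, suppose that $\Theta=\mathbf R^d$, $\nabla^2V\preceq\beta I$ and $h^2=1/(\beta d)$. The acceptance probability is then at least $e^{-1/2}/2$ everywhere (Andrieu et al., 2024), so $K$ of order $\log m$ suffices for (a). The validity of Theorem 2 does not depend on such information.

### 2.4. The Underlying Inequality

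The next result explains why using the sample covariance is not circular. A distribution whose density relative to $\nu$ varies slowly, compared with its *own* spread, must be close to the whole posterior.

**Theorem 3.** Assume A1. Let $g\ge0$ be a bounded Borel function with bounded support such that $\mu=g^2\nu$ is a probability measure. Let $\Sigma_\mu$ be the covariance matrix of $\mu$, with largest eigenvalue $\lambda_\mu$. Suppose that a Borel function $u\ge0$ satisfies

$$|g(\theta)-g(\theta')|\le u(\theta)+u(\theta')\quad\text{for }\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le s, \tag{2.8}$$

and that

$$\kappa=10\,(1+240\,\psi_d\lambda_\mu^{1/2}/s)\,\|u\|_{L^2(\nu)}\le1/5 .$$

Then the posterior is proper, its covariance matrix is at most $240^2\,\Sigma_\mu$, and

$$\|g-\nu(\Theta)^{-1/2}\|_{L^2(\nu)}\le\kappa. \tag{2.9}$$

The left side of (2.9) is the Hellinger distance between $\mu$ and $\Pi$. Condition (2.8) is a single-scale form of the pointwise gradient of Hajłasz (1996).

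The proof finds a log-concave weight that retains half of $\mu$ and makes the spread of $\nu$ comparable to that of $\mu$. This construction is related to the fact that log-concave projection decreases expectations of convex functions (Dümbgen, Samworth and Schuhmacher, 2011).

## 3. SIZE OF THE BOUND

### 3.1. Comparison with a Known Covariance

An accuracy measure should also become small when the simulation is working. Suppose that B1 holds at every point, and put

$$\tau=\psi_d^2(1+\lambda^*/s^2)/\alpha,\qquad N=m/\tau,\qquad w=\log(dm/\delta).$$

The usual isoperimetric argument bounds the relaxation time by a constant times $\tau$. Someone who knew $\lambda^*$ and could start the chain from $\Pi$ would therefore report an error of order $\{\log(1/\delta)/N\}^{1/2}$.

**Theorem 4.** Assume Condition A, a proper posterior, a reversible $P$, and B1 at every point of $\Theta$. If $\theta_0\sim\Pi$, then with probability at least $1-\delta$,

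$$\lambda_m\le C'\lambda^*\Big(1+\frac{dw^3}{N}\Big),\qquad \varepsilon_m\le C'\Big(\frac zN\Big)^{1/2}\Big(1+\frac{dw^3}{N}\Big), \tag{3.1}$$

where $C'$ is an absolute constant.

When $N\ge dw^3$, the only cost of not knowing $\lambda^*$ is a constant factor and the replacement of $\log(1/\delta)$ by $z$. Certification occurs earlier. If the states satisfy the gradient bound in B2, it is enough that $N$ exceed $d^{2/3}$ times a constant and a fixed power of $\log(bdm/\delta)$.

### 3.2. A Lower Bound

Some dependence on the dimension is necessary. Consider the proximal sampler (Lee, Shen and Tian, 2021). It draws $Z\sim N(\theta,I)$ and then draws $\theta'$ from the density proportional to $\exp\{-V(\theta')-\|\theta'-Z\|^2/2\}$. For every log-concave target, B1 holds everywhere with $\alpha=1/2$ and $s=1$. For the target $N(0,I_d)$, its relaxation time is 2.

**Theorem 5.** Start this sampler at the origin. Suppose that a rule depends only on $\theta_1,\dots,\theta_m$, and certifies each improper log-concave target with probability at most $\delta$. If $d\to\infty$ and $m=o(d^{1/4})$, then it certifies $N(0,I_d)$ with probability at most $\delta+o(1)$.

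### 3.3. An Example

**Example 1.** Consider probit regression with covariate vectors $\xi_i$ spanning $\mathbf R^d$, in coordinates for which $\sum_i\xi_i\xi_i^\top=I$. Let the prior be any log-concave function. If it is flat, the posterior may be improper.

The sampler of Albert and Chib (1993) first draws independent $Z_i\sim N(\xi_i^\top\theta,1)$, each truncated to the half-line specified by the $i$th response. It then draws $\theta'$ from the density proportional to

$$\pi(\theta')\exp\Big\{-\Big\|\theta'-\sum_i\xi_iZ_i\Big\|^2\Big/2\Big\}.$$

Each $Z_i$ follows an exponential family with natural parameter $\xi_i^\top\theta$ and variance at most 1. Hence the Kullback–Leibler divergence between the laws of $Z$ at two states is at most half their squared distance. Pinsker's inequality gives B1 everywhere with $\alpha=1/2$ and $s=1$; compare Lee and Zhang (2024). Theorem 1 thus applies to every data set with these two constants.

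We can compare (2.6) with the actual error. Suppose that the prior is flat and the posterior is proper, and let $v$ be a leading unit eigenvector of the posterior covariance. The conditional variance of $v^\top\theta'$ given $Z$ is 1. Therefore $\lambda^*\ge1$, and the stationary lag-one correlation of $v^\top\theta_t$ is $\rho_1=1-1/\lambda^*$. Jensen's inequality, applied to the spectral measure, shows that the asymptotic variance is at least

$$\lambda^*\frac{1+\rho_1}{1-\rho_1}\ge(\lambda^*)^2 .$$

By (3.1), for a stationary run with $N\ge dw^3$, the half-width in (2.6) is at most a constant times $\psi_d\lambda^*(z/m)^{1/2}$ with probability at least $1-\delta$. This is within a factor of order $\psi_dz^{1/2}$ of the true asymptotic standard error.

### 3.4. Concluding Remarks

(1) The constant in (2.2) is not evaluated, and the proof gives a large value. The results establish uniform validity and the order of the bound. Routine numerical use would require sharper constants.

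(2) Condition B1 is preserved when $P$ is followed by any other kernel that leaves $\nu$ invariant. The bound may be conservative if the additional moves are much longer than $s$.

(3) For the standard normal problem of Section 3.2, the length needed for certification from the states alone lies between $d^{1/4}$ and $d^{2/3}$, up to logarithms. We have not determined the exact exponent.

## APPENDIX

We use three standard facts about log-concave measures.

* If $A'\supset(1-t)A+tB$, then $\nu(A')\ge\nu(A)^{1-t}\nu(B)^t$, and marginals are log-concave (the Prékopa–Leindler inequality).
* A log-concave density on $\mathbf R$ with standard deviation $\sigma$ is at most $1/\sigma$.
* A log-concave random vector $Y$ satisfies $\Pr\{\|Y\|>t(E\|Y\|^2)^{1/2}\}\le e^{1-t}$.

For the last two, see Lovász and Vempala (2007, Section 5). The letter $c$ denotes positive absolute constants, which may change from line to line.

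**Proof of Theorem 3.** We first derive a Poincaré inequality at scale $s$. Let $\rho$ be a log-concave distribution on $\Theta$ with covariance at most $\sigma^2I$, and let $g_0$ be a median of $g$ under $\rho$. We claim that

$$\|g-g_0\|_{L^2(\rho)}\le5k\,\|u\|_{L^2(\rho)},\qquad k=1+\psi_d\sigma/s. \tag{A.1}$$

By (2.8), the sets $A_1=\{g-u>t\}$ and $A_2=\{g+u<t\}$ are at distance at least $s$. The remaining set is $A_3=\{|g-t|\le u\}$. For $t>g_0$, (2.1) gives

$$\rho(g>t)=\min\{\rho(g>t),\rho(g\le t)\}\le\min\{\rho(A_1),\rho(A_2)\}+\rho(A_3)\le k\rho(A_3).$$

The same bound holds for $\rho(g<t)$ when $t<g_0$. Multiplying by $2|t-g_0|$ and integrating in $t$, we obtain

$$\int(g-g_0)^2d\rho\le k\int(4u|g-g_0|+2u^2)\,d\rho .$$

The Cauchy–Schwarz inequality now gives (A.1). The inequality is unchanged if $\rho$ is multiplied by a constant.

Let $\nu'$ be the restriction of $\nu$ to a ball containing the support of $g$. For convex $U:\mathbf R^d\to[0,\infty)$, define

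$$F(U)=\log\int e^{-U}d\nu'+4\int U\,d\mu .$$

Since $\mu\le(\sup g)^2\nu'$, Jensen's inequality gives $F\ge-2\log\sup g$. Choose $U$ with $F(U)\le\inf F+1$. For $0\le t\le1$, put

$$Z_t=\int e^{-tU}d\nu',\qquad \rho_t=e^{-tU}\nu'/Z_t .$$

First compare $U$ with the convex function $(U-1)_+$. This change increases the first term of $F$ by at most 1 and decreases the second by $4\int\min(U,1)\,d\mu$. Hence $\int\min(U,1)\,d\mu\le1/2$, and

$$\int g^2e^{-U}d\nu'=\int e^{-U}d\mu\ge1/2. \tag{A.2}$$

Next, for a unit vector $v$, let $\sigma_v^2=v^\top\Sigma_\mu v$ and $\phi(\theta)=|v^\top(\theta-\mu\theta)|/(4\sigma_v)$, where $\mu\theta$ is the mean of $\mu$. Since $4\int\phi\,d\mu\le1$, comparison of $U$ with $U+\phi$ gives

$$\int e^{-\phi-U}d\nu'\ge e^{-2}Z_1. \tag{A.3}$$

Consider any $t$ with $Z_t\le4Z_1$. By (A.3), $\int e^{-\phi}d\rho_t\ge e^{-2}/4$. If $v^\top\theta$ has standard deviation $\sigma$ under $\rho_t$, its density is at most $1/\sigma$, so the same integral is at most $8\sigma_v/\sigma$. Thus $\sigma\le32e^2\sigma_v\le240\sigma_v$, that is,

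$$\operatorname{Cov}(\rho_t)\preceq240^2\,\Sigma_\mu. \tag{A.4}$$

By (A.1) and $e^{-tU}\le1$, there is then a constant $g_0\ge0$ such that

$$\int(g-g_0)^2e^{-tU}d\nu'\le(\kappa/2)^2\le10^{-2}. \tag{A.5}$$

Apply the triangle inequality in $L^2(e^{-U}\nu')$, using (A.2), and in $L^2(e^{-tU}\nu')$. This yields

$$g_0Z_1^{1/2}\ge2^{-1/2}-0.1,\qquad g_0Z_t^{1/2}\le1.1 .$$

Hence $Z_t<4Z_1$. The continuous function $Z_t/Z_1$ therefore never equals 4, and it equals 1 at $t=1$. Consequently (A.4) and (A.5) hold at $t=0$.

At $t=0$, (A.5) gives $|g_0Z_0^{1/2}-1|\le\kappa/2$, and hence $\|g-Z_0^{-1/2}\|_{L^2(\nu')}\le\kappa$. Expanding the square,

$$Z_0^{-1/2}\int g\,d\nu\ge1-\kappa^2/2 .$$

Thus $Z_0=\nu'(\Theta)$ is bounded independently of the ball, and $\nu$ is finite. Letting the ball increase proves the remaining assertions. □

We record two consequences. By (2.9) and the Cauchy–Schwarz inequality,

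$$|\mu\varphi-\Pi\varphi|\le\kappa\{\|\varphi\|_{L^2(\mu)}+\|\varphi\|_{L^2(\Pi)}\}.$$

Apply this to $\varphi-1/2$ when $0\le\varphi\le1$. Apply it also to $v^\top(\theta-\mu\theta)$; for $\Delta=|v^\top(\mu\theta-\Pi\theta)|$ it gives $\Delta\le\kappa(241\sigma_v+\Delta)$. Therefore

$$|\mu\varphi-\Pi\varphi|\le\kappa,\qquad |v^\top(\mu\theta-\Pi\theta)|\le302\,\kappa\sigma_v. \tag{A.6}$$

For Theorem 1 we need two lemmas. Rescale the coordinates so that $s=1$. Let $B$ be the intersection of $\Theta$ with a closed ball of radius $R\in[1,2m]$ centered at a point of $G$. Multiply $\nu$ by a constant so that $\nu(B)=1$, and put $W=B\cap G$. For a measure $\mu$ on $W$, let $T\mu$ be the restriction of $\mu P$ to $W$. The operator $T$ does not increase mass, and by A2 it preserves every bound of the form $\mu\le e^H\nu$.

The first lemma deals with the arbitrary start. It adapts the level-set method of Lovász and Simonovits (1993) and uses the faster expansion of small sets, as in Lovász and Kannan (1999).

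**Lemma 1.** There is an absolute constant $c_0$ with the following property. Suppose that $y\ge1$ and $\alpha m\ge c_0\ell(R+y)$, and put

$$H_*=c_0\{y+R^2/(\alpha m)\}.$$

For every probability measure $\mu$ on $W$ and every $j\ge m/4$, the measure $T^j\mu$ is at most $e^{H_*}\nu$ plus a measure of mass at most $c_0\ell e^{-y}$.

**Proof.** Put $\eta=1/(3R)$. We first obtain a crude density bound. Let $\theta\in W$ and $N_\theta=(1-\eta)\theta+\eta B$. By B2 and convexity, every $\xi\in B$ satisfies

$$V((1-\eta)\theta+\eta\xi)\le V(\xi)+2Rb .$$

Hence $\nu(N_\theta)\ge e^{-H_0}$, where $H_0=d\log(3R)+2Rb$.

For a measure $\mu$ on $W$, let $\tilde\mu=\int\nu(\cdot\mid N_\theta)\,\mu(d\theta)$. Then $\tilde\mu P\le\mu(W)e^{H_0}\nu$. All points of $N_\theta$ are within distance 1 of $\theta$, so B1 gives $\|\mu P-\tilde\mu P\|_{TV}\le(1-\alpha)\mu(W)$. Thus $T\mu$ is at most $\mu(W)e^{H_0}\nu$ plus a remainder of mass at most $(1-\alpha)\mu(W)$. Iterate on the remainder. After $\lceil y/\alpha\rceil$ steps, and after discarding mass at most $e^{-y}$, the density is at most $e^{H_0}/\alpha$.

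We next halve the logarithm of the density bound. Suppose that $\mu(W)\le1$ and $\mu\le e^H\nu$, where $H\ge8y$. Put $\beta=4y/H\le1/2$. Say that a measure has level $M$ if it gives mass at most $M\nu(A)^\beta$ to every Borel set $A\subset W$. Since $\min(1,t)\le t^\beta$, the measure $\mu$ has level $e^{4y}$. We claim that, for measures of mass at most 1, applying $T$ changes level $M$ to level

$$\max\{e^y,(1-\gamma)M\},\qquad \gamma=c\,\alpha\min\{yH/R^2,\ y/R,\ 1\}. \tag{A.7}$$

Fix $A\subset W$ and let $p=\nu(A)$. Null sets remain null by A2. If $p\ge e^{-H/4}$, then $T\mu(A)\le1\le e^yp^\beta$. So assume that $0<p<e^{-H/4}$. Let $q=P(\cdot,A)$ and define

$$a(t)=\begin{cases}\nu(\{q>t\}\cap B)/p,&0<t\le1-\alpha,\\ \nu(\{q>t\}\cap W)/p,&1-\alpha<t<1.\end{cases}$$

By A2, $\int_0^1a(t)\,dt\le1$. With $\chi(a)=1+\beta(a-1)-a^\beta\ge0$, we have

$$T\mu(A)=\int_0^1\mu(q>t)\,dt\le Mp^\beta\int_0^1a(t)^\beta dt\le Mp^\beta\Big\{1-\int_0^1\chi(a(t))\,dt\Big\}. \tag{A.8}$$

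Let $0<t<\alpha$ and $A'=\{q>t+1-\alpha\}\cap W$. By B1, the set $(1-\eta)A'+\eta B$ is contained in $\{q>t\}\cap B$. The Prékopa–Leindler inequality gives

$$p\,a(t)\ge\{p\,a(t+1-\alpha)\}^{1-\eta}.$$

Put $\zeta=\eta H/8$, so that $p^{-\eta}\ge e^{2\zeta}$. It follows that either $a(t+1-\alpha)\le e^{-\zeta}$ or $a(t)\ge e^\zeta$. The function $\chi$ decreases on $[0,1]$ and increases on $[1,\infty)$. Hence the last integral in (A.8) is at least $\alpha\min\{\chi(e^{-\zeta}),\chi(e^\zeta)\}$.

Since $\beta\le1/2$,

$$\Big|\frac{d}{dt}\chi(e^t)\Big|=\beta|e^t-e^{\beta t}|\ge c\beta\min(|t|,1)\quad\text{for }|t|\le1/\beta .$$

Therefore $\chi(e^{\pm\zeta})\ge c\min(\beta\zeta^2,\beta\zeta,1)$, which proves (A.7).

By (A.7), the level falls to $e^y$ within $c\alpha^{-1}(R^2/H+R+y)$ steps. At that time, the set where the density exceeds $e^{H/2}$ has $\nu$-measure at most $e^{-H/2}$, so it carries mass at most $e^ye^{-\beta H/2}=e^{-y}$. Discarding this mass replaces $H$ by $H/2$.

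Finally, $H_0+\log(1/\alpha)\le c\,bdm$. We may therefore start from $H=2^iH_*$ with $i\le c\ell$, and halve $i$ times. The total discarded mass is at most $c\ell e^{-y}$. The total number of steps is at most

$$c\alpha^{-1}\{R^2/H_*+\ell(R+y)\},$$

which is at most $m/4$ when $c_0$ is large enough. Further steps preserve the conclusion. □

The second lemma is a finite-sample form of the bound of Donsker and Varadhan (1975), obtained by the conditioning argument of Csiszár (1984). Let $\mathbf P_\nu$ be the measure on paths $(\xi_1,\dots,\xi_n)$ with initial measure $\nu$ and kernel $P$. Put $\Gamma(d\xi,d\xi')=\nu(d\xi)P(\xi,d\xi')$. Both marginals of $\Gamma$ equal $\nu$.

**Lemma 2.** Let $E\subset W^n$ satisfy $\mathbf P_\nu(E)=e^{-J}>0$, and let $Q=\mathbf P_\nu(\cdot\mid E)$. The average of the $n$ marginals of $Q$ has the form $g^2\nu$, where $g$ is bounded and vanishes outside $W$. Moreover, (2.8) holds with

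$$\|u\|_{L^2(\nu)}^2\le\frac{2(J+1)}{\alpha n}.$$

**Proof.** Under $Q$, let $f_t$ be the density of $\xi_t$ with respect to $\nu$, and let $q_t$ be the density of $(\xi_t,\xi_{t+1})$ with respect to $\Gamma$. Choose versions bounded by $e^J$ and vanishing outside $W$ and $W^2$, respectively. The numbers $I_t=E_Q\log f_t$ and $I_t'=E_Q\log q_t$ are finite, and $I_t\ge0$ because $\nu(B)=1$.

The Markov law with the same consecutive pair marginals as $Q$ has density $\prod_{t<n}q_t\big/\prod_{1<t<n}f_t$ with respect to $\mathbf P_\nu$. The Kullback–Leibler divergence of $Q$ from this law is nonnegative. Hence

$$J\ge\sum_{t<n}I_t'-\sum_{1<t<n}I_t\ge\sum_{t<n}\Big(I_t'-\frac{I_t+I_{t+1}}2\Big).$$

Let $k_t=\int\{f_t(\xi)f_{t+1}(\xi')\}^{1/2}d\Gamma$. By Jensen's inequality, the $t$th summand is at least $-\log k_t\ge1-k_t$. With $g^2=n^{-1}\sum_tf_t$, the Cauchy–Schwarz inequality gives

$$\int g(\xi)g(\xi')\,d\Gamma\ge\frac1n\sum_{t<n}k_t\ge1-\frac{J+1}n .$$

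Therefore

$$\int\{g(\xi)-g(\xi')\}^2d\Gamma\le2(J+1)/n. \tag{A.9}$$

Define $u\ge0$ by

$$u(\theta)^2=\alpha^{-1}\int\{g(\xi)-g(\theta)\}^2P(\theta,d\xi).$$

The bound on its norm is (A.9). Let $\|\theta-\theta'\|\le1$. If neither point is in $G$, then $g$ vanishes at both and (2.8) is trivial. Otherwise, by B1, the measure $P(\theta,\cdot)\wedge P(\theta',\cdot)$ has mass at least $\alpha$. The triangle inequality in $L^2$ of this measure gives (2.8). □

**Proof of Theorem 1.** Take $s=1$ and write $m=4k$ and $n=2k$. Condition on $\theta_0,\dots,\theta_k$. We may assume that $\theta_k\in G$, since otherwise $\mathcal C$ fails. Let $\bar\theta$ be the mean of $\theta_1,\dots,\theta_k$, which is now fixed. Centering first at the mean of the whole run gives

$$\Pi_m\{(\theta-\bar\theta)(\theta-\bar\theta)^\top\}\preceq2(2S_m)+2(4S_m)=12S_m. \tag{A.10}$$

Let $v$ be the vector in part (iii), or any unit vector in parts (i) and (ii). On $\mathcal C$, the numbers $1+\lambda_m$, $1+D_m$ and $1+v^\top S_mv$ lie in $[1,m]$. Round them up to powers of two, denoted by $\lambda$, $R$ and $\sigma^2$. There are at most $c\ell^3$ possible triples. Fix one and put

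$$\varepsilon=\frac C4\,\psi_d\left[\frac{\lambda}{\alpha m}\Big(z+\frac{R^2}{\alpha m}\Big)\right]^{1/2}.$$

When this triple occurs, $\varepsilon\le\varepsilon_m$ and $\varepsilon\sigma\le\varepsilon_m(1+v^\top S_mv)^{1/2}$. We need only consider triples with $\ell\varepsilon\le1$. For these,

$$\alpha m\ge(C/4)\,\ell R,\qquad \alpha m\ge(C/4)^2\ell^2z. \tag{A.11}$$

Define $B$ and $W$ from the ball of radius $R$ about $\theta_k$, and normalize $\nu$ as above. Let $E\subset W^n$ consist of the paths whose empirical measure $\hat\mu$ satisfies

$$\hat\mu\{(\theta-\bar\theta)(\theta-\bar\theta)^\top\}\preceq12\lambda I,\qquad \hat\mu\big[\{v^\top(\theta-\bar\theta)\}^2\big]\le12\sigma^2, \tag{A.12}$$

together with the following requirement.

* For (i), there is no further requirement, but we consider only triples with $\lambda^*>C\lambda/2$.
* For (ii), we require $\pm(\hat\mu\varphi-\Pi\varphi)>\varepsilon$.
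* For (iii), we require $\pm v^\top(\hat\mu\theta-\Pi\theta)>\varepsilon\sigma$.

The two signs are treated separately. By (A.10), the event to be bounded implies, for some triple and sign, that $\theta_{k+1},\dots,\theta_{2k}\in W$ and $(\theta_{2k+1},\dots,\theta_{4k})\in E$.

Put $y=c_1z$, where the absolute constant $c_1\ge1$ is chosen below, independently of $C$. For large $C$, (A.11) allows us to apply Lemma 1 to $T^{k+1}\delta_{\theta_k}$. For one triple and sign, the conditional probability is therefore at most

$$e^{H_*}\mathbf P_\nu(E)+c_0\ell e^{-y}. \tag{A.13}$$

We claim that $\mathbf P_\nu(E)\le e^{-H_*-y}$. Suppose not, and let $\mu=g^2\nu$ be given by Lemma 2, with $J\le H_*+y$. Since $\mu=E_Q\hat\mu$ and the constraints on $\hat\mu$ are linear, $\mu$ satisfies them too. In particular, $\lambda_\mu\le12\lambda$ and $\sigma_v^2\le12\sigma^2$. The number $\kappa$ in Theorem 3 then satisfies

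$$\kappa\le c\,\psi_d\left\{\frac{\lambda(H_*+y+1)}{\alpha m}\right\}^{1/2}\le\frac{\varepsilon}{1100}<\frac15,$$

if $C$ is sufficiently large in terms of $c_0$ and $c_1$.

Theorem 3 shows that the posterior is proper and that $\lambda^*\le12\cdot240^2\lambda$. For $C\ge24\cdot240^2$, this is a contradiction in case (i). By (A.6),

$$|\mu\varphi-\Pi\varphi|\le\varepsilon,\qquad |v^\top(\mu\theta-\Pi\theta)|\le302\sqrt{12}\,\kappa\sigma\le\varepsilon\sigma .$$

These are contradictions in cases (ii) and (iii). The claim follows.

Summing (A.13) over triples and signs gives at most $c\ell^4e^{-c_1z}$. Since $z=\log(\ell/\delta)\ge1$, this is at most $\delta$ for a suitable absolute $c_1$. Averaging over $\theta_0,\dots,\theta_k$ completes the proof. □

**Proof of Theorem 4.** For a bounded function $g$, let $u(\theta)^2$ be $\alpha^{-1}$ times the variance of $g$ under $P(\theta,\cdot)$. As at the end of Lemma 2, the pair $(Pg,u)$ satisfies (2.8). By (A.1),

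$$\operatorname{Var}_\Pi(Pg)\le50\tau\{\operatorname{Var}_\Pi(g)-\operatorname{Var}_\Pi(Pg)\}.$$

Thus the norm of $P$ on the centered functions in $L^2(\Pi)$ is at most $1-\gamma$, where $\gamma=1/(102\tau)$.

We use the matrix Bernstein inequality of Neeman, Shi and Ward (2024) in the following form. Consider a stationary chain with this norm bound, and a centered symmetric $d\times d$ matrix function $F$ with operator norms $\|F\|\le M$ and $\|EF^2\|\le\sigma^2$. Then the largest eigenvalue of $\sum_{i=1}^mF(\theta_i)$ exceeds $t$ with probability at most

$$d^2\exp\{-c\gamma t^2/(m\sigma^2+Mt)\}.$$

Let $Y_i=\theta_i-\Pi\theta$ and $M=4w^2d\lambda^*$. By the log-concave tail bound, $\max_i\|Y_i\|^2\le M$ with probability at least $1-\delta/2$. Apply the Bernstein inequality to the centered version of $YY^\top1\{\|Y\|^2\le M\}$, with $\sigma^2=M\lambda^*$. Since $S_m\preceq m^{-1}\sum_iY_iY_i^\top$, with probability at least $1-\delta$ we have

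$$\lambda_m\le2\lambda^*+cMw/N,\qquad D_m^2\le4M.$$

The second inequality gives $(1+D_m/s)^2/(\alpha m)\le c\,dw^2/N$. Substitution in (2.2) proves (3.1). □

**Proof of Theorem 5.** Under $N(0,I_d)$, the coordinates are independent autoregressions with coefficient $1/2$ and innovation variance $3/4$. Let $K_0$ be the covariance matrix of one coordinate path.

Now take $V(\theta)=\{\|\theta\|^2-(v^\top\theta)^2\}/2$ for a unit vector $v$. This target is improper. The component along $v$ becomes a random walk with innovation variance 2, whose path covariance we call $K_1$. The other components are unchanged.

The function $(1-\omega)/(1-\omega/2)$ has modulus at most $4/3$ on the unit circle. Hence every real sequence with $\xi_0=0$ satisfies

$$\frac12\sum_{t=1}^m(\xi_t-\xi_{t-1})^2\le\frac43\sum_{t=1}^m(\xi_t-\xi_{t-1}/2)^2 .$$

This says that $K_1^{-1}\preceq K_0^{-1}$, so $K_1\succeq K_0$. The $d\times m$ output matrix for the improper target therefore has the law of the output for $N(0,I_d)$ plus $v\xi^\top$, with $\xi\sim N(0,K_1-K_0)$ independent of that output.

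Put $\zeta=K_0^{-1/2}\xi$. Since $K_0^{-1}\preceq3I$, we have $E\|\zeta\|^2\le3m(m+1)$. Choose $v$ uniformly on the sphere, and let $v'$ be an independent copy. Given $\zeta$, the chi-squared divergence of the resulting mixture from the output law for $N(0,I_d)$ is

$$E\exp(\|\zeta\|^2v^\top v')-1\le\exp\{\|\zeta\|^4/(2d)\}-1 .$$

If $m=o(d^{1/4})$, this tends to zero in probability. The total variation distance between the two unconditional output laws then tends to zero. The rule certifies with probability at most $\delta$ under the mixture, which proves the result. □

## REFERENCES

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* **88**, 669–679.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022–4071.

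Bhatnagar, N., Bogdanov, A. and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. *Proc. APPROX/RANDOM*, 424–435.

Biswas, N., Jacob, P. E. and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. *Adv. Neural Inf. Process. Syst.* **32**.

Brown, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12**, 768–793.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28**, 1–47.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39**, 702–730.

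Gelman, A. and Rubin, D. B. (1992). Inference from iterative simulation using multiple sequences. *Statist. Sci.* **7**, 457–472.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* **7**, 473–483.

Gorham, J. and Mackey, L. (2015). Measuring sample quality with Stein's method. *Adv. Neural Inf. Process. Syst.* **28**.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Anal.* **5**, 403–415.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *J. Amer. Statist. Assoc.* **91**, 1461–1473.

Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C. and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* **29**, 2439–2480.

Hu, J. (2026). Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722.

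Jones, G. L., Haran, M., Caffo, B. S. and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.* **101**, 1537–1547.

Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **13**, 541–559.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. Preprint.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Proc. 34th Conference on Learning Theory*.

Lee, Y. T. and Vempala, S. (2018). Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. *Proc. 50th ACM Symposium on Theory of Computing*.

Li, S. and Zadik, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

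Lovász, L. and Kannan, R. (1999). Faster mixing via average conductance. *Proc. 31st ACM Symposium on Theory of Computing*, 282–287.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**, 359–412.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Neeman, J., Shi, B. and Ward, R. (2024). Concentration inequalities for sums of Markov-dependent random matrices. *Inf. Inference* **13**.

Shao, J. (1989). Monte Carlo approximations in Bayesian decision theory. Technical Report #88-39 (revised), Department of Statistics, Purdue University.
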